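\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\Mrs}{\mathcal M^{rs}}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\title{\scshape Yang--Lee zeros in the replica symmetric ERGM\\ and its mean-field approximation}
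\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complex zeros of the partition function of dense exponential random graphs near real values of the parameters. For arbitrary subgraphs and parameters of either sign, we prove the converse of the Yang--Lee theorem in the interior of the replica symmetric region: zeros accumulate at a point if and only if the limiting free energy is not analytic there. No high temperature assumption is made. We then show that, on a complex neighborhood of the whole ferromagnetic region, the model and its mean-field approximation have the same limiting free energy, given by a scalar minimax formula, and the same limiting distribution of zeros. For the edge-triangle model both results cover all triangle parameters $\alpha>-2$. In that model we also locate the individual Lee--Yang and Fisher zeros near the critical curve, and find the $r^{4/3}$ law for their limiting distribution at the critical point. Off the critical curve and its endpoint, all cumulants of the triangle count agree to leading order with their mean-field values. The proofs rest on a contour shift for sums over graphs and on correlation equations that we control up to an order proportional to the number of vertices.
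\end{abstract}

\tableofcontents

\section{Introduction}

An exponential random graph models a network by rewarding or penalizing each copy of a few small subgraphs, such as edges and triangles. Its law is a Gibbs measure, so it is natural to ask for its phase diagram. Chatterjee and Diaconis \cite{CD}, building on \cite{CV}, expressed the limiting free energy as a maximum over graphons. In the \emph{replica symmetric} region a constant graphon is optimal and the problem becomes scalar. For the edge-triangle model, Radin and Yin \cite{RY} found inside this region a curve of first order transitions that ends at a critical point.

Yang and Lee \cite{YL} proposed to detect phase transitions through the complex zeros of the finite size partition function. If a real parameter has a complex neighborhood that contains no zeros for all large sizes, then the limiting free energy is analytic there, and all derivatives of the finite size free energy converge. The converse is false for general sequences of partition functions (see Rem.~\ref{rem:theta}). The absence of zeros therefore has to be proved model by model.

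For exponential random graphs this question comes out of the work of Bianchi, Collet and Magnanini \cite{BCM} and of Magnanini and Passuello \cite{MP}, which is our starting point. The first paper uses the Yang--Lee theorem to study the edge count. The second studies the triangle count in a \emph{mean-field approximation}, whose Hamiltonian depends on the number of edges only. It leaves open the comparison with the true model, and it points out that the polynomial form of the Yang--Lee theorem does not apply to the triangle parameter. The sequel \cite{MP2} restores the polynomial form by rounding the Hamiltonian, and then infers the absence of zeros from the analyticity of the limit \cite[Rem.~4.3]{MP2}. This inference is an instance of the converse just mentioned.

To our knowledge, zero-free regions for these models were available only in two situations. The first is perturbative, when the interaction is weak or the external field is strong \cite{Yin,Ba,Ba2}. The second is covered by the circle theorem \cite{LY}, which applies to the edge parameter of attractive pair interactions such as the two-star model. Much more is known about real parameters. Central limit theorems were proved in \cite{FLSZ,W}, and optimal rates and moderate deviations were obtained in \cite{LLL} in the subcritical and Dobrushin regions. At the critical point, the edge-triangle model and its mean-field approximation have \emph{different} fluctuations \cite{LSSX}. It is thus not clear in advance how far the two models agree.

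We prove that, in the interior of the replica symmetric region of any dense exponential random graph, the two notions of phase transition coincide. This includes parameters with a metastable phase, for which the Glauber dynamics mixes exponentially slowly \cite{BBS}. We also prove that the mean-field approximation gives the exact limiting free energy on a complex neighborhood of the ferromagnetic region, across the phase transitions. The limit is a complex version of the Chatterjee--Diaconis formula, and it determines the limiting distribution of zeros in that neighborhood. Related results are known for low temperature lattice models \cite{BBCKK} and for the Curie--Weiss model \cite{SZ}. Zero-freeness for spin systems on random regular graphs is studied in \cite{CWZ}.

The difficulty is cancellation. For a graph on $n$ vertices, an imaginary part of size $\eta$ makes the partition function smaller than the sum of the moduli of its terms by a factor of about $\ee^{-c\eta^2n^2}$. A single vertex can be atypical with probability $\ee^{-cn}$, which is far larger, so atypical graphs cannot be discarded. We first remove the cancellation of order $n^2$ by an exact change of Hamiltonian, which plays the role of a contour shift. The cancellation that remains has order $n$ in the exponent. We control it through correlation equations for products of up to $\eps n$ edges.

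Sec.~\ref{sec:models} introduces the models, and Sec.~\ref{sec:results} states the results, first for the edge-triangle model and then for general subgraphs. In Sec.~\ref{sec:zf} we construct the zero-free regions. In Sec.~\ref{sec:mf} we use them to reduce the partition function to a one-dimensional integral, from which the results near phase transitions follow. Sec.~\ref{sec:open} lists two open problems.

\section{Models and background}\label{sec:models}

\subsection{Exponential random graphs}

Let $\mathcal E_n$ be the edge set of the complete graph on $n$ vertices, and $N=\binom n2$. A graph is an element $x\in\{0,1\}^{\mathcal E_n}$. Fix finite simple graphs $H_1,\dots,H_k$, not necessarily connected, where $H_1$ is a single edge and $H_i$ has $p_i\ge1$ edges. Write $t(H,x)=|\mathrm{hom}(H,x)|/n^{|V(H)|}$. For $\beta\in\C^k$, the Hamiltonian and the partition function are
\[
\cH_\beta(x):=n^2\sum_{i=1}^k\beta_i\,t(H_i,x),\qquad Z_n(\beta):=\sum_x\ee^{\cH_\beta(x)}.
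\]
For real $\beta$ we denote the Gibbs measure and its expectation by $\PP_\beta$ and $\EE_\beta$.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We refer to \cite{Lo} for the densities $t(H,W)$ and the cut norm $\|\cdot\|_\square$. With $I(u):=u\ln u+(1-u)\ln(1-u)$, set
\[
F_\beta(W):=\sum_i\beta_i\,t(H_i,W)-\frac12\int I(W),\qquad
g_\beta(u):=\sum_i\beta_iu^{p_i}-\frac12I(u).
\]

\begin{theorem}[\cite{CD}, Thms.~3.1--3.2]\label{thm:CD}
For real $\beta$, $n^{-2}\ln Z_n(\beta)\to f(\beta):=\max_WF_\beta(W)$. For each $\delta>0$ there is $c>0$ such that, for large $n$, the graph is within cut distance $\delta$ of a maximizer of $F_\beta$ with $\PP_\beta$-probability at least $1-\ee^{-cn^2}$.
\end{theorem}

The \emph{replica symmetric region} is $\mathcal R:=\{\beta\in\R^k:f(\beta)=\max_{[0,1]}g_\beta\}$. It contains all \emph{ferromagnetic} parameters, namely those with $\beta_2,\dots,\beta_k\ge0$ \cite[Thm.~4.1]{CD}. The maximizers of $g_\beta$ are finitely many and lie in $(0,1)$.

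\subsection{Presentation of the models}

In the \emph{edge-triangle model}, $H_2$ is a triangle and $\beta=(h/2,\alpha/6)$. The Hamiltonian is $\frac\alpha nT_n+hE_n$, where $T_n$ and $E_n$ count triangles and edges. In this case we use $(\alpha,h)$ as the parameter.

\paragraph{Phase diagram.} The half-plane $\alpha>-2$ is contained in $\mathcal R$ \cite[Secs.~4 and 6]{CD}. By \cite{RY}, in this half-plane $g_{\alpha,h}$ has a unique maximizer except on a curve $\Mrs\subset\{\alpha>\alpha_c\}$, where it has two, $u_1<u_2$. This \emph{critical curve} ends at the \emph{critical point} $(\alpha_c,h_c)=(\frac{27}8,\ln2-\frac32)$, where
\begin{equation}\label{eq:quartic}
g_{\alpha_c,h_c}(\tfrac23+w)=f(\alpha_c,h_c)-\tfrac{81}{64}w^4+O(w^5).
\end{equation}
Within the half-plane, $f$ is analytic exactly off $\Mrs\cup\{(\alpha_c,h_c)\}$.

\paragraph{Mean-field approximation.} Following \cite{BCM,MP}, replace each $t(H_i,x)$ by $t(H_1,x)^{p_i}$, and call the resulting partition function $\bar Z_n(\beta)$. In the edge-triangle model this replaces $T_n$ by $\bar T_n=4E_n^3/(3n^3)$. The approximation is itself an exponential random graph, with $H_i$ replaced by $p_i$ disjoint edges, and it has the same function $g_\beta$.

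\subsection{Notation and preliminaries}

Constants and neighborhoods never depend on $n$, and estimates are meant for all sufficiently large $n$. The constants $c,C>0$ may change from line to line.

\begin{definition}
A point $\beta_0\in\R^k$ is \textbf{zero-free} if it has a neighborhood in $\C^k$ on which $Z_n$ does not vanish for all large $n$. It is \textbf{stable} if there are $u_0\in(0,1)$ and $c_*>0$ such that
\begin{equation}\label{eq:stable}
F_{\beta_0}(W)\le g_{\beta_0}(u_0)-c_*\|W-u_0\|_{L^2}^2\quad\text{for every graphon }W.
\end{equation}
\end{definition}

\begin{remark}\label{rem:theta}
An analytic limit does not by itself exclude zeros. For the sum $\sum_{-n<j\le n}\ee^{-j^2+njz}$, the logarithm divided by $n^2$ converges to $z^2/4$ on $(-2,2)$. Yet the sum vanishes at $z=(1+\ii\pi)/n$, where the terms $j$ and $1-j$ cancel.
\end{remark}

Let $\DD:=\{u\in\C:|u-\frac12|\le\frac12\}$, and extend $g_\beta$ to $\DD$ with principal logarithms. For $\beta\in\C^k$ define
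\begin{equation}\label{eq:phi}
\varphi(\beta):=\inf_\gamma\,\max_{u\in\gamma}\ \re g_\beta(u),
\end{equation}
where $\gamma$ runs over the piecewise smooth paths from $0$ to $1$ in $\DD$. The function $\varphi$ is Lipschitz continuous.

\section{Main results}\label{sec:results}

\subsection{Edge-triangle model}

\begin{theorem}[Zero-free region]\label{thm:ET}
A real point $(\alpha_0,h_0)$ with $\alpha_0>-2$ is zero-free if and only if it does not belong to $\Mrs\cup\{(\alpha_c,h_c)\}$. In that case $f$ extends holomorphically to a complex neighborhood of the point, on which, uniformly,
\[
\ln Z_n=n^2f+O(n)\qquad\text{and}\qquad\ln\bar Z_n=n^2f+O(n).
\]
\end{theorem}

\begin{corollary}[Cumulants]\label{cor:cum}
Let $\alpha>-2$ and $(\alpha,h)\notin\Mrs\cup\{(\alpha_c,h_c)\}$. There is $C$ such that, for all large $n$ and all $j\ge1$, the $j$-th cumulant of $T_n/n$ satisfies
\[
\big|\kappa_j(T_n/n)-n^2\pa_\alpha^jf(\alpha,h)\big|\le j!\,C^jn .
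\]
The same holds for $\bar T_n/n$ in the mean-field approximation. Moreover, the Kolmogorov distance between $\sqrt6\,(T_n-\EE T_n)/n^2$ and the centered Gaussian law of variance $3u_0^5(1-u_0)/(1-2\alpha u_0^2(1-u_0))$ is $O(1/n)$, where $u_0$ maximizes $g_{\alpha,h}$.
\end{corollary}

The Gaussian limit was conjectured in \cite{MP} and is known from \cite{W,LLL}. The rate $1/n$ was proved in \cite{LLL} in the subcritical and Dobrushin regions, which do not include the parameters with a metastable phase.

To describe the zeros near a real point $(\alpha_0,h_0)$ we fix one parameter and call the other $z$, with initial value $z_0$. The zeros in $z=h$ are the \emph{Lee--Yang zeros}, and those in $z=\alpha$ are the \emph{Fisher zeros}.

\begin{theorem}[Zeros near the critical curve]\label{thm:curve}
Let $(\alpha_0,h_0)\in\Mrs$. Continue the two maximizers holomorphically as critical points $u_1(z),u_2(z)$ of $g_{\alpha,h}$, and set $d(z):=g_{\alpha,h}(u_2(z))-g_{\alpha,h}(u_1(z))$. There are $\rho,\delta>0$ such that, for large $n$, $Z_n$ has distinct simple zeros
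\[
z_{n,l}=d^{-1}\Big(\frac{(2l+1)\pi\ii}{n^2}\Big)+O\Big(\frac1n\Big),\qquad l\in\mathbb Z,\ |l|\le\delta n^2,
\]
and no other zero in $|z-z_0|<\rho$. For fixed $l$,
\[
\im z_{n,l}=\frac{(2l+1)\pi}{d'(z_0)\,n^2}\big(1+O(n^{-1})\big),\qquad
d'(z_0)=\begin{cases}(u_2-u_1)/2&\text{if }z=h,\\ (u_2^3-u_1^3)/6&\text{if }z=\alpha.\end{cases}
\]
\end{theorem}

\subsection{Comparison with the mean-field approximation}

\begin{theorem}[Complex free energy]\label{thm:ETphi}
There is an open set $\Omega\subset\C^2$ containing $(-2,\infty)\times\R$ on which
\[
n^{-2}\ln|Z_n|\to\varphi\qquad\text{and}\qquad n^{-2}\ln|\bar Z_n|\to\varphi,
\]
almost everywhere and in $L^1_{\rm loc}$. The same holds on every slice of $\Omega$ on which one parameter is fixed. On such a slice, the counting measures of the zeros of $Z_n$ and of $\bar Z_n$, divided by $n^2$, converge vaguely to the same measure $\nu=\frac1{2\pi}\Delta_z\varphi$.
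\end{theorem}

\begin{theorem}[Zeros near the critical point]\label{thm:crit}
On the two slices through $(\alpha_c,h_c)$,
\[
\nu\{|z-z_0|<r\}\sim\frac{3^{1/6}}{4\pi}\,(\sigma r)^{4/3}\quad\text{as }r\downarrow0,
\]
where $\sigma=1$ for the Lee--Yang zeros and $\sigma=4/9$ for the Fisher zeros.
\end{theorem}

\subsection{Beyond the edge-triangle model}

Thms.~\ref{thm:ET} and \ref{thm:ETphi} are consequences of the following statements, in which $H_2,\dots,H_k$ are arbitrary.

\begin{theorem}[Stable points are zero-free]\label{thm:core}
If $\beta_0$ is stable, there is a complex ball centered at $\beta_0$ to which $f$ extends holomorphically and on which, for large $n$, $Z_n$ has a holomorphic logarithm satisfying $|\ln Z_n-n^2f|\le Cn$.
\end{theorem}

\begin{theorem}[Converse Yang--Lee theorem]\label{thm:converse}
For $\beta_0$ in the interior of $\mathcal R$, the following are equivalent:
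\begin{itemize}
\item[(i)] $f$ is real analytic near $\beta_0$;
\item[(ii)] $g_{\beta_0}$ has a unique maximizer $u_0$, and $g_{\beta_0}''(u_0)<0$;
\item[(iii)] $\beta_0$ is stable;
\item[(iv)] $\beta_0$ is zero-free.
\end{itemize}
\end{theorem}

\begin{theorem}[Complex Chatterjee--Diaconis formula]\label{thm:phi}
Let $\beta_0$ be ferromagnetic or stable. On a complex ball centered at $\beta_0$, both $n^{-2}\ln|Z_n|$ and $n^{-2}\ln|\bar Z_n|$ converge to $\varphi$ almost everywhere and in $L^1_{\rm loc}$. The same holds on every slice of the ball on which only one coordinate varies, and there the counting measures of the zeros, divided by $n^2$, converge vaguely to $\frac1{2\pi}\Delta\varphi$.
\end{theorem}

\section{Proofs: zero-free regions}\label{sec:zf}

\subsection{Preliminaries}

\paragraph{Expansion about a complex center.}
We identify a function $\phi$ on $\{0,1\}^{\mathcal E_n}$ with its multi-affine extension, and write $\pa_e\phi=\phi|_{x_e=1}-\phi|_{x_e=0}$. Given a \emph{center} $u\in\DD$, put
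\[
v:=u(1-u),\qquad\xi_e:=x_e-u,\qquad\xi_S:=\prod_{e\in S}\xi_e,\qquad\phi=\sum_{S\subset\mathcal E_n}\hat\phi(S)\,\xi_S .
\]
The constant coefficient is $\sE_u\phi:=\hat\phi(\emptyset)=\sum_x\phi(x)u^{|x|}(1-u)^{N-|x|}$. We use the norms
\[
\|\phi\|_R:=\sum_S|\hat\phi(S)|R^{|S|},\qquad|\phi|_*:=\max_S|\hat\phi(S)| .
\]
Since $\xi_e^2=v+(1-2u)\xi_e$, with $|v|\le\frac12$ and $|1-2u|\le1$, we have
\begin{equation}\label{eq:prod}
\sE_u[\xi_S\xi_T]=v^{|S|}\mathbf 1_{S=T},\qquad\|\xi_S\xi_T\|_1\le2^{|T|},\qquad\|\xi_S\xi_T\|_r\le r^{|S\triangle T|}\quad(r\le\tfrac12).
\end{equation}
For $R\ge2$ the norm $\|\cdot\|_R$ is submultiplicative, dominates the supremum norm, and does not increase when a variable is given a value in $[0,1]$. Moreover, for entire $\chi$,
\begin{equation}\label{eq:calc}
\sum_e\|\pa_e\phi\|_R=\frac{d}{dR}\|\phi\|_R\le\|\phi\|_{R+1},\qquad
\pa_e\chi(\phi)=\pa_e\phi\int_0^1\chi'(\phi|_{x_e=s})\,ds .
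\end{equation}
By \eqref{eq:prod}, $|\sE_u[\phi\psi]|\le|\phi|_*\|\psi\|_2$. Setting $x_e=s\in[0,1]$ at most doubles $|\phi|_*$. Hence, if $\chi(0)=0$ and $\|\phi\|_2\le A$, factoring $\phi$ out of $\chi(\phi)$ gives
\begin{equation}\label{eq:small}
|\sE_u[\psi\,\chi(\phi)]|+|\sE_u[\psi\,\chi(\phi|_{x_e=s})]|\le C_{\chi,A}\,|\phi|_*\|\psi\|_2 .
\end{equation}

\paragraph{Correlation equations.}
We measure a Hamiltonian $K$ by the norm
\[
[K]_R:=\max_{e,e'}\Big\{n^{-1}|\sE_uK|,\ \ n|\sE_u\pa_eK|,\ \ \|\pa_eK\|_R,\ \ n\|\pa_e\pa_{e'}K\|_R\Big\},\qquad R\ge2 .
\]
Note that $|\pa_eK|_*\le[K]_2/n$. Let $M(\phi)$ be a constant multiple of $\sE_u[\phi\,\ee^K]$, and put $\omega_e:=u(1-x_e)(\ee^{\pa_eK}-1)$. Summing first over $x_e$ shows that
\begin{equation}\label{eq:DLR}
M(\xi_{S\cup\{e\}})=M(\xi_S\,\omega_e)=\sum_T\hat\omega_e(T)\,M(\xi_S\xi_T),\qquad e\notin S .
\end{equation}
These are equations of Kirkwood--Salsburg type (see \cite[Ch.~4]{Ru}). They hold whether or not $M(1)$ vanishes. If $[K]_R\le A$, then \eqref{eq:calc} and \eqref{eq:small} give
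\begin{equation}\label{eq:omega}
\|\omega_e\|_R\le C,\qquad\|\pa_{e'}\omega_e\|_R\le C/n\quad(e'\ne e),\qquad|\omega_e|_*\le C/n,
\end{equation}
with $C$ depending only on $A$ and $R$.

\begin{lemma}[Weak interactions]\label{lem:weak}
Let $u\in(0,1)$, let $V$ be a real function of some or all of the edge variables, and let $\mu(\phi):=\sE_u[\phi\,\ee^V]/\sE_u\ee^V$.
\begin{itemize}
\item[(a)] If $0<r\le\frac12$ and $\|\pa_eV\|_{1/r}\le r^2/4$ for all $e$, then $|\mu(\xi_S)|\le r^{|S|}$ for all $S$.
\item[(b)] If $[V]_2\le1/16$, then $\sE_u\ee^V\le\ee^{Cn}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $K=V$ we have $\|\omega_e\|_{1/r}\le(\frac14+\frac1r)(\ee^{r^2/4}-1)\le r/2$. Let $\cN:=\max_Sr^{-|S|}|\mu(\xi_S)|$. Since $|S\triangle T|\ge|S|-|T|$, \eqref{eq:prod} and \eqref{eq:DLR} give $|\mu(\xi_{S\cup\{e\}})|\le\frac12\cN r^{|S|+1}$. So the maximum is attained at $S=\emptyset$, and $\cN=1$.

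(b) Take $r=\frac12$, and let $\cN'$ be the same maximum over nonempty sets. In \eqref{eq:DLR} a constant monomial arises only from $T=S$, and it contributes at most $4^{-|S|}|\omega_e|_*$. By \eqref{eq:omega}, $\cN'\le\frac12\cN'+C/n$. Convexity of $s\mapsto\ln\sE_u\ee^{sV}$ now yields
\[
\ln\sE_u\ee^V\le\mu(V)\le|\sE_uV|+\cN'\sum_e\|\pa_eV\|_2\le Cn.\qedhere
\]
\end{proof}

\subsection{A contour shift for sums over graphs}

The next lemma moves the center of a product measure and compensates exactly by changing the Hamiltonian. The displacement is small, but the Hamiltonian need not be. The estimate uses the shrinking radius familiar from the Cauchy--Kovalevskaya theorem.

\begin{lemma}[Contour shift]\label{lem:shift}
For every $A$ there are $\zeta_0,C>0$ with the following property. Let $u,u_0\in\DD$ satisfy $|u-u_0|\le\zeta_0$, and let $[K]_5\le A$ with center $u$. Then there is $K^\sharp$, with $[K^\sharp]_2\le C$ with center $u_0$, such that the coefficients of $\ee^{K^\sharp}$ about $u_0$ equal those of $\ee^K$ about $u$. It depends holomorphically on $(K,u)$, and $K^\sharp=K$ if $u=u_0$.
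\end{lemma}

\begin{proof}
Put $\zeta:=u-u_0$ and $u_t:=u-t\zeta$ for $t\in[0,1]$. Let $\Psi_t$ be the function whose coefficients about $u_t$ equal those of $\ee^K$ about $u$. Then $\dot\Psi_t=\zeta\sum_e\pa_e\Psi_t$. On the maximal initial interval on which $\Psi_t$ has no zero in $\{0,1\}^{\mathcal E_n}$, write $\Psi_t=\ee^{K_t}$ with $K_t$ continuous in $t$ and $K_0=K$. Checking the two values of $x_e$, we find
\[
\frac{\pa_e\Psi_t}{\Psi_t}=\pa_eK_t+\chi(x_e,\pa_eK_t),\qquad\chi(x,a):=\sinh a-a+(1-2x)(\cosh a-1).
\]
At time $t$ we take all coefficients and norms about $u_t$. The motion of the center then absorbs the term $\zeta\sum_e\pa_eK_t$, and
\begin{equation}\label{eq:flow}
\frac d{dt}\hat K_t(S)=\zeta\hat X_t(S),\qquad X_t:=\sum_{e''}\chi(x_{e''},\pa_{e''}K_t).
\end{equation}
Suppose that $2\le R\le5$ and $\max_e\|\pa_eK_t\|_R\le A+1$. We apply \eqref{eq:calc} once or twice, treating the terms $e''\in\{e,e'\}$ separately. With $C_1=C_1(A)$, this gives
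\begin{align}
\|\pa_eX_t\|_R&\le C_1+C_1\frac d{dR}\|\pa_eK_t\|_R,\label{eq:X1}\\
\|\pa_e\pa_{e'}X_t\|_R&\le C_1\Big(1+\frac d{dR}\Big)\|\pa_e\pa_{e'}K_t\|_R+C_1\sum_{e''}\|\pa_{e''}\pa_eK_t\|_R\,\|\pa_{e''}\pa_{e'}K_t\|_R.\label{eq:X2}
\end{align}
Take $\zeta_0:=1/(2C_1)$.

Along $R(t)=5-C_1|\zeta|t$, the last term of \eqref{eq:X1} is cancelled by the decrease of the radius. Thus $\|\pa_eK_t\|_{R(t)}$ grows at rate at most $C_1|\zeta|\le\frac12$. By continuity, the bound $A+1$ is never reached. In particular $\dot K_t$ stays bounded for fixed $n$, so $\Psi_t$ never vanishes, and $\|\pa_eK_t\|_4\le A+1$ on $[0,1]$.

Next take $R(t)=3-C_1|\zeta|t$ and $b(t):=\max_{e,e'}\|\pa_e\pa_{e'}K_t\|_{R(t)}$. The derivative in \eqref{eq:X2} is again cancelled. By \eqref{eq:calc}, the sum in \eqref{eq:X2} is at most $(A+1)b(t)$. Gronwall's inequality gives $b(t)\le C/n$.

Finally let $a(t):=\max_e|\hat K_t(\{e\})|$, so that $|\pa_eK_t|_*\le a(t)+C/n$. Both $\chi$ and its derivative in the second argument vanish when that argument is zero. Hence \eqref{eq:calc} and \eqref{eq:small} give
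\[
|\hat X_t(\{e\})|\le C\big(a(t)+n^{-1}\big)\Big(1+\sum_{e''}\|\pa_{e''}\pa_eK_t\|_2\Big),\qquad
|\hat X_t(\emptyset)|\le CN\big(a(t)+n^{-1}\big).
\]
The sum is at most $A+1$. By \eqref{eq:flow} and Gronwall's inequality, $a(t)\le C/n$, and then $|\hat K_t(\emptyset)|\le Cn$. So $K^\sharp:=K_1$ satisfies the bound. The formula $K^\sharp=K+\int_0^1\dot\Psi_t/\Psi_t\,dt$ gives the remaining assertions.
\end{proof}

\subsection{The model near a stable point}

Until the end of Subsec.~\ref{sec:complex}, $\beta_0$ is stable. Let $u_0,c_*$ be as in \eqref{eq:stable}, and put $v_0:=u_0(1-u_0)$. Writing $d_w$ for the degree of a vertex $w$, define
\[
Q(y):=\sum_i\beta_{0,i}\sum_{w\in V(H_i)}y^{d_w}u_0^{p_i-d_w},\qquad D(y):=I(y)-I(u_0)-I'(u_0)(y-u_0).
\]
The relative entropy $D$ satisfies $2(y-u_0)^2\le D(y)\le(y-u_0)^2/v_0$. Applying \eqref{eq:stable} to constants gives $g_{\beta_0}'(u_0)=0$ and $g_{\beta_0}''(u_0)<0$. Now apply it to the graphon that equals $y$ when exactly one argument lies in $[0,\delta]$, and $u_0$ otherwise. The terms of first order in $\delta$ give
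\begin{equation}\label{eq:row}
Q(y)-I(y)\le Q(u_0)-I(u_0)-2c_*(y-u_0)^2,\qquad y\in[0,1].
\end{equation}
In particular $v_0Q''(u_0)<1$.

For complex $\beta$ near $\beta_0$, let $u=u(\beta)$ be the solution of $g_\beta'(u)=0$ near $u_0$. We use it as the center. Put $\tilde f(\beta):=g_\beta(u(\beta))$, so that $\pa_{\beta_i}\tilde f=u^{p_i}$. Define
\begin{gather}
K_\beta:=\cH_\beta-n^2\sum_i\beta_iu^{p_i}-I'(u)\sum_e\xi_e,\notag\\
M_\beta(\phi):=\ee^{-n^2\tilde f(\beta)}\sum_x\phi(x)\,\ee^{\cH_\beta(x)}=\ee^{nI(u)/2}\,\sE_u[\phi\,\ee^{K_\beta}].\label{eq:M}
\end{gather}
Our aim is to show that $G_n(\beta):=M_\beta(1)=\ee^{-n^2\tilde f(\beta)}Z_n(\beta)$ has a logarithm of size $O(n)$.

\begin{lemma}\label{lem:lin}
Uniformly on a complex neighborhood of $\beta_0$, we have $[K_\beta]_R\le C_R$ for every $R\ge2$. Moreover, the matrix $\mathbf A_{ee'}:=\hat\omega_e(\{e'\})$ associated with $K_\beta$ satisfies $\|(\mathbf I-\mathbf A)^{-1}\|_{\ell^\infty\to\ell^\infty}\le L$ for a constant $L$.
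\end{lemma}

\begin{proof}
Let $H$ have $q$ vertices and $p$ edges. Each map $V(H)\to[n]$ that collapses no edge contributes to $n^2t(H,x)$ a monomial with coefficient $n^{2-q}$. The monomial has norm at most $(1+R)^p$. The number of maps whose image contains $j$ prescribed vertices is $O(n^{q-j})$, and $O(n^{q-j-1})$ of them are not injective. This gives the bounds on $\|\pa_eK_\beta\|_R$ and $\|\pa_e\pa_{e'}K_\beta\|_R$, as well as
\[
\sE_u\cH_\beta=n^2\sum_i\beta_iu^{p_i}+O(n),\qquad\sE_u\pa_e\cH_\beta=2\sum_i\beta_ip_iu^{p_i-1}+O(n^{-1})=I'(u)+O(n^{-1}).
\]
The first claim follows.

Let $\mathbf J_{ee'}:=\sE_u\pa_e\pa_{e'}K_\beta$. By \eqref{eq:calc} and \eqref{eq:small}, $\mathbf A_{ee'}=v\mathbf J_{ee'}+O(n^{-1}\|\pa_e\pa_{e'}K_\beta\|_2)$ for $e\ne e'$, while $\mathbf A_{ee}=O(1/n)$. Hence $\mathbf A=v\mathbf J+O(1/n)$ in operator norm. The same counting shows that $\mathbf J_{ee'}$ equals $\lambda_1/n+O(n^{-2})$ for adjacent edges and $\mathrm{const}/n^2+O(n^{-3})$ for disjoint edges, and that the row sums equal $\lambda_0+O(1/n)$, where
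\[
\lambda_0=2\sum_i\beta_ip_i(p_i-1)u^{p_i-2},\qquad\lambda_1=\sum_i\beta_i\sum_{w\in V(H_i)}d_w(d_w-1)u^{p_i-2}.
\]
The matrix $(|e\cap e'|)$ equals $(2n-2)\Pi_0+(n-2)\Pi_1$, where $\Pi_0$ is the averaging projection and $\Pi_1$ is a projection orthogonal to it. This identity shows that both are bounded on $\ell^\infty$ uniformly in $n$. Therefore $\mathbf J=\lambda_0\Pi_0+\lambda_1\Pi_1+O(1/n)$. At $\beta_0$,
\[
1-v\lambda_0=-2v_0g_{\beta_0}''(u_0)>0,\qquad1-v\lambda_1=1-v_0Q''(u_0)>0 .
\]
So near $\beta_0$ the matrix $\mathbf I-v\sum_j\lambda_j\Pi_j$ has the bounded inverse $\mathbf I+\sum_j\frac{v\lambda_j}{1-v\lambda_j}\Pi_j$, and the second claim follows.
\end{proof}

The next estimate bounds the gradient of $G_n$ by $G_n$ itself and by correlations of very high order.

\begin{proposition}\label{prop:hier}
There are $r\in(0,\frac12]$, $\eps_0,C>0$ and a complex neighborhood of $\beta_0$ with the following property. Fix $\eps\in(0,\eps_0]$ and $\Lambda>0$, and put $m:=\lfloor\eps n\rfloor$. For large $n$, on that neighborhood,
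\begin{equation}\label{eq:hier}
|\nabla G_n|\le Cn|G_n|+Cn^2\max_{m<|U|\le2m}r^{-|U|}|M_\beta(\xi_U)|+\ee^{-\Lambda n}\max_U|M_\beta(\xi_U)| .
\end{equation}
\end{proposition}

\begin{proof}
Write $M=M_\beta$, and put
\[
\cN:=\max_{1\le|U|\le2m}r^{-|U|}|M(\xi_U)|,\qquad\mathcal B:=\max_U|M(\xi_U)| .
\]
Fix $S$ with $|S|<m$, and let $y_e:=M(\xi_{S\cup\{e\}})$ for $e\notin S$. In \eqref{eq:DLR} we separate the terms $T=\{e'\}$ with $e'\notin S$, and call the sum of the others $b_e$. Extending $y$ and $b$ by zero on $S$, we have $y=\mathbf Ay+b$ off $S$. The vector $\tilde y:=\mathbf Ay+b$ agrees with $y$ off $S$, and
\[
(\mathbf I-\mathbf A)\tilde y=b-\mathbf A(\mathbf 1_S\tilde y).
\]
The entries of $\mathbf A$ are $O(1/n)$, so the last vector has norm at most $C\eps\|\tilde y\|_\infty$. For small $\eps_0$, Lem.~\ref{lem:lin} gives $\|y\|_\infty\le2L\|b\|_\infty$.

We estimate $b_e$ using \eqref{eq:prod} and \eqref{eq:omega}. If $|T|\le m$, the nonconstant monomials of $\xi_S\xi_T$ contribute at most $\cN r^{|S\triangle T|}$ to $M(\xi_S\xi_T)$. The sum of $|\hat\omega_e(T)|\,r^{|S\triangle T|-|S|}$ is at most
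\begin{itemize}
\item $C/n$ for $T=\emptyset$;
\item $r^2\|\omega_e\|_2\le C_0r^2$ over the sets $T$ disjoint from $S$ with $|T|\ge2$;
\item $r^{-1}\sum_{e'\in S}\|\pa_{e'}\omega_e\|_{1/r}\le C_r\eps$ over the sets $T$ that meet $S$.
\end{itemize}
Here $C_0$ does not depend on $r$. A constant monomial occurs only for $T=S$, and it contributes at most $|\hat\omega_e(S)||G_n|\le C_rn^{-1}r^{|S|}|G_n|$. For any $R\ge2$, the sets with $|T|>m$ contribute at most $C_R(2/R)^m\mathcal B$. Therefore, for $1\le|U|\le m$,
\[
r^{-|U|}|M(\xi_U)|\le\frac{2L}r\Big(\frac Cn+C_0r^2+C_r\eps\Big)\cN+\frac{C_r}n|G_n|+C_R\Big(\frac2{rR}\Big)^m\mathcal B .
\]
Choose first $r$ and then $\eps_0$ so that the coefficient of $\cN$ is at most $\frac12$ for large $n$. Then
\[
\cN\le\frac Cn|G_n|+\max_{m<|U|\le2m}r^{-|U|}|M(\xi_U)|+C_R\Big(\frac2{rR}\Big)^m\mathcal B .
\]
Finally, $\pa_{\beta_i}G_n=n^2M\big(t(H_i,\cdot)-u^{p_i}\big)$. The function inside $M$ has bounded degree, bounded norm $\|\cdot\|_2$, and constant coefficient $O(1/n)$. So $|\nabla G_n|\le Cn|G_n|+Cn^2\cN$. Taking $R$ large in terms of $\eps$ and $\Lambda$ proves \eqref{eq:hier}.
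\end{proof}

\subsection{Real parameters}

We first show that all local fields are close to their typical value. The argument of conditioning on everything but one vertex is adapted from \cite{BNN}.

\begin{lemma}\label{lem:fields}
For every $\gamma>0$ there are $c>0$ and a real neighborhood of $\beta_0$ on which $\PP_\beta(\max_e|\pa_eK_\beta|>\gamma)\le\ee^{-cn}$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. We have $d\PP_\beta/d\PP_{\beta_0}\le\ee^{Cn^2|\beta-\beta_0|}$. By Thm.~\ref{thm:CD}, on a neighborhood of radius at most $\delta$, the event $\|x-u_0\|_\square>\delta$ has probability at most $\ee^{-cn^2}$. We use the counting lemma \cite[Sec.~10.5]{Lo} in the following form. In a homomorphism density with vertex weights in $[0,1]$, replacing $x$ by $u_0$ on one edge of $H$ changes the value by at most $\|x-u_0\|_\square$.

Fix a vertex $a$. Condition on the graph $x'$ formed by the edges that avoid $a$, and suppose that $\|x'-u_0\|_\square\le2\delta$. Let $y_j=x_{aj}$, and let $\bar y$ be the mean of these $n-1$ variables. Maps that send two vertices to $a$ contribute $O(1)$ to the Hamiltonian. By the counting lemma, $\cH_\beta=\mathrm{const}+nQ(\bar y)+O(\delta n)$. With respect to independent Bernoulli($u_0$) variables, the conditional law of $y$ thus has a density proportional to $\exp(n\tilde Q(\bar y)+O(\delta n))$, where, by \eqref{eq:row},
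\[
\tilde Q(s):=Q(s)-Q(u_0)-I'(u_0)(s-u_0)\le D(s)-2c_*(s-u_0)^2 .
\]
Since $\tilde Q(u_0)=0$, the normalizing constant is at least $\ee^{-C\delta n}$.

Under the Bernoulli law, the event $\bar y=s$ has probability at most $\ee^{-(n-1)D(s)}$. So $|\bar y-u_0|>\delta^{1/3}$ has conditional probability at most $n\exp(C\delta n-2c_*\delta^{2/3}n)$. On the complementary event the density is at most $\exp(C\delta^{1/3}n)$. For $b\ne a$, Hoeffding's inequality bounds the Bernoulli probability of
\[
\Big|\sum_{j\ne a,b}x_{bj}(y_j-u_0)\Big|>\delta^{1/8}n
\]
by $2\exp(-2\delta^{1/4}n)$. Take $\delta$ small and use a union bound. Outside an event of probability $\ee^{-cn}$, all degrees are $(u_0+O(\delta^{1/8}))n$, all codegrees are $(u_0^2+O(\delta^{1/8}))n$, and $\|x-u_0\|_\square\le\delta$.

Let $e=\{a,b\}$. Up to $O(1/n)$, $\pa_e(n^2t(H_i,x))$ is a sum over the $2p_i$ oriented edges $(w,w')$ of $H_i$. Each term is the density of $H_i$ with that edge removed, rooted by $w\mapsto a$ and $w'\mapsto b$. Replace $x$ by $u_0$ on the edges that avoid $w$ and $w'$. What remains factorizes into normalized degrees and codegrees, so each term is $u_0^{p_i-1}+O(\delta^{1/8})$. Hence $\pa_eK_\beta=O(\delta^{1/8})$, which proves the lemma.
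\end{proof}

\begin{proposition}\label{prop:real}
Let $r,\eps_0$ be as in Prop.~\ref{prop:hier}. There are $\eps\in(0,\eps_0]$ and a real neighborhood of $\beta_0$ on which
\begin{equation}\label{eq:real}
|\EE_\beta\,\xi_U|\le2(r/4)^{|U|}\quad(|U|\le2\eps n),\qquad|\nabla\ln G_n|\le Cn,\qquad|\ln G_n|\le Cn .
\end{equation}
Moreover, there is $q>1$ such that $\sE_{u_0}\ee^{qK_{\beta_0}}\le\ee^{Cn}$.
\end{proposition}

\begin{proof}
Put $r':=r/4$, and apply Lem.~\ref{lem:fields} with $\gamma=r'^2/8$. Condition on the variables outside $U$, and let $V$ be the resulting restriction of $K_\beta$. Except with probability $\ee^{-cn}$, some configuration on $U$ has $\max_e|\pa_eV|\le\gamma$. The nonconstant part of $\pa_eV$ has norm $\|\cdot\|_{1/r'}$ at most
\[
\frac1{r'}\sum_{e'\in U}\|\pa_{e'}\pa_eK_\beta\|_{1/r'}\le C\eps .
\]
Hence $\|\pa_eV\|_{1/r'}\le\gamma+2C\eps\le r'^2/4$ for small $\eps$. By Lem.~\ref{lem:weak}(a), $|\EE_\beta\,\xi_U|\le r'^{|U|}+\ee^{-cn}$. This gives the first bound once $2\eps\ln(1/r')\le c$. For real $\beta$ we have $M_\beta=G_n\EE_\beta$ and $|\xi_U|\le1$, so the second bound follows from \eqref{eq:hier}.

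For the remaining claims we join $\beta_0$ to an Erd\H os--R\'enyi parameter. Let
\[
\beta^s:=s\beta_0+(1-s)\big(I'(u_0)/2,0,\dots,0\big).
\]
Then
\begin{equation}\label{eq:segment}
F_{\beta^s}(W)-g_{\beta^s}(u_0)=s\big(F_{\beta_0}(W)-g_{\beta_0}(u_0)\big)-\frac{1-s}2\int D(W).
\end{equation}
By the bounds on $D$, every $\beta^s$ with $0\le s\le q:=1+c_*v_0$ is stable, with the same $u_0$. The gradient bound just proved therefore holds near each $\beta^s$. By compactness, the function $\ell_n(s):=\ln Z_n(\beta^s)-n^2g_{\beta^s}(u_0)$ satisfies $|\ell_n'|\le Cn$ on $[0,q]$. Since $K_{\beta^s}-sK_{\beta_0}$ is a constant of size $O(n)$, \eqref{eq:M} gives $\ell_n(s)=\ln\sE_{u_0}\ee^{sK_{\beta_0}}+O(n)$. Thus $\ell_n(0)=O(n)$, and so $\ell_n=O(n)$ on $[0,q]$. The value $s=q$ gives the last claim. The value $s=1$, together with the gradient bound, gives $|\ln G_n|\le Cn$.
\end{proof}

\subsection{Complex parameters}\label{sec:complex}

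\begin{proposition}\label{prop:apriori}
On a complex neighborhood of $\beta_0$, $\max_U|M_\beta(\xi_U)|\le\ee^{Cn}$.
\end{proposition}

\begin{proof}
Apply Lem.~\ref{lem:shift} to $K_\beta$, moving the center from $u(\beta)$ to $u_0$. By \eqref{eq:prod} and \eqref{eq:M},
\[
M_\beta(\xi_U)=\ee^{nI(u)/2}\Big(\frac v{v_0}\Big)^{|U|}\,\sE_{u_0}\Big[\ee^{K^\sharp_\beta}\prod_{e\in U}(x_e-u_0)\Big].
\]
Near $\beta_0$ we have $|v/v_0|\max(u_0,1-u_0)\le1$. As $\sE_{u_0}$ is a probability measure, it suffices to bound $\sE_{u_0}|\ee^{K_\beta^\sharp}|$.

The function $V_\beta:=K_\beta^\sharp-K_{\beta_0}$ is holomorphic in $\beta$ and vanishes at $\beta_0$. It is bounded, uniformly in $n$, in the norm $[\,\cdot\,]_2$ with center $u_0$. The Schwarz lemma gives $[\re V_\beta]_2\le[V_\beta]_2\le C|\beta-\beta_0|$. Let $q$ be as in Prop.~\ref{prop:real}, with conjugate exponent $q'$. On a smaller neighborhood, $[q'\re V_\beta]_2\le1/16$. By H\"older's inequality and Lem.~\ref{lem:weak}(b),
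\[
\sE_{u_0}|\ee^{K^\sharp_\beta}|\le\big(\sE_{u_0}\ee^{qK_{\beta_0}}\big)^{1/q}\big(\sE_{u_0}\ee^{q'\re V_\beta}\big)^{1/q'}\le\ee^{Cn}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Fix $r$ and $\eps$ as in Prop.~\ref{prop:real}. Choose $\rho>0$ so that Props.~\ref{prop:hier}, \ref{prop:real} and \ref{prop:apriori} hold within distance $2\rho$ of $\beta_0$, and so that $\rho|\nabla\ln G_n|\le\eps n/4$ at the real points of that ball. Let $\beta$ be real with $|\beta-\beta_0|<\rho$, and let $\theta$ be a real unit vector. For $m<|U|\le2m$, the function
\[
\Theta(z):=r^{-|U|}M_{\beta+z\theta}(\xi_U)/G_n(\beta),\qquad|z|\le\rho,
\]
with center $u(\beta+z\theta)$, is holomorphic. By Prop.~\ref{prop:apriori} and \eqref{eq:real}, it is bounded by $\ee^{Cn}$. On the real diameter, \eqref{eq:real} gives the much better bound $2\cdot4^{-\eps n}\ee^{\eps n/4}\le\ee^{-\eps n}$.

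Apply the maximum principle to $\ln|\Theta|$ in the upper half-disc. Seen from $\ii y$, the harmonic measure of the arc tends to zero as $y\downarrow0$. So there is $y_0>0$, independent of $n,U,\beta,\theta$, such that $|\Theta(\ii y)|\le\ee^{-\eps n/2}$ for $0\le y\le y_0$.

Insert this bound and Prop.~\ref{prop:apriori} in \eqref{eq:hier}, with $\Lambda$ large. The function $w(y):=G_n(\beta+\ii y\theta)/G_n(\beta)$ then satisfies
\[
w(0)=1,\qquad|w'(y)|\le C_2n|w(y)|+\ee^{-\eps n/3}\quad(0\le y\le y_0).
\]
As long as $|w|\ge\ee^{-\eps n/3}$ we have $|w'/w|\le(C_2+1)n$. By continuity this persists up to $y_1:=\min\{y_0,\eps/(4C_2+4)\}$, and $|\ln w|\le\eps n/4$ on $[0,y_1]$.

Thus $G_n$ has no zero in the convex set $\{|\re\beta-\beta_0|<\rho,\ |\im\beta|<y_1\}$. Its holomorphic logarithm, chosen real at real points, is $O(n)$ there. Letting $n\to\infty$ shows that $\tilde f=f$ at the real points.
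\end{proof}

\subsection{The converse Yang--Lee theorem}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(i)$\Rightarrow$(ii). Let $f_1(t)$ be the free energy when $t$ is added to the first coordinate of $\beta_0$. Then $f_1(t)\ge g_{\beta_0}(y)+ty$ for all $y\in[0,1]$. So each maximizer $u_0$ of $g_{\beta_0}$ equals $f_1'(0)$. If $g_{\beta_0}''(u_0)=0$, the choice $y=u_0+Lt$ gives $f_1(t)\ge f_1(0)+tu_0+Lt^2+O(|t|^3)$ for every $L$. This contradicts $f_1''(0)<\infty$.

(ii)$\Rightarrow$(iii). We have $g_{\beta_0}(y)\le g_{\beta_0}(u_0)-c(y-u_0)^2$ on $[0,1]$. The identity \eqref{eq:segment} does not require stability. Applied to constants, it shows that $u_0$ maximizes $g_{\beta^s}$ for $s>1$ close to $1$. For such $s$ we also have $\beta^s\in\mathcal R$, so the left side of \eqref{eq:segment} is nonpositive for every $W$. This gives \eqref{eq:stable} with $c_*=(s-1)/s$.

(iii)$\Rightarrow$(iv) is Thm.~\ref{thm:core}.

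(iv)$\Rightarrow$(i) is the classical direction \cite{YL}, and needs no polynomial structure. On a zero-free ball the functions $Z_n^{1/n^2}$ are holomorphic and uniformly bounded. By Montel's theorem, their limit $\ee^f$ on the real points is analytic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ET}]
The statements on $Z_n$ follow from Thms.~\ref{thm:core}--\ref{thm:converse} and the phase diagram. Since $I''\ge4$, the graphon functional of the mean-field approximation satisfies
\begin{equation}\label{eq:Fbar}
\bar F_\beta(W)\le g_\beta\Big(\int W\Big)-\Var(W),
\end{equation}
where the variance refers to Lebesgue measure on $[0,1]^2$. So condition (ii) makes the approximation stable as well, and Thm.~\ref{thm:core} applies to $\bar Z_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cum}]
We have $\kappa_j(T_n/n)=\pa_\alpha^j\ln Z_n$, and likewise for $\bar T_n$. Cauchy's estimates give the cumulant bounds. The stated variance equals $6\pa_\alpha^2f=-3u_0^4/(2g_{\alpha,h}''(u_0))>0$. Hence, for $j\ge3$, the $j$-th cumulant of the standardized triangle count is at most $j!/(cn)^{j-2}$ in modulus. This condition implies a Kolmogorov distance $O(1/n)$ from the standard Gaussian \cite[Cor.~2.1]{SS}. Replacing the variance by its limit costs another $O(1/n)$.
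\end{proof}

\section{Proofs: mean-field approximation}\label{sec:mf}

\subsection{Reduction to a one-dimensional integral}

A transition point is not stable, but it becomes stable once the edge density is pinned. In this section $u_1,u_2,\dots$ are the maximizers of $g_{\beta_0}$, and $f_0$ is its maximum.

\begin{lemma}\label{lem:pin}
Let $\beta_0$ be ferromagnetic or stable, and let $F$ be $F_{\beta_0}$ or $\bar F_{\beta_0}$. The maximizers of $F$ are the constants $u_j$. For each $j$ there is $c>0$ such that, for all $W$,
\begin{equation}\label{eq:pin}
F(W)-\Big(\int W-u_j\Big)^2\le f_0-c\|W-u_j\|_{L^2}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $\bar F_{\beta_0}$ use \eqref{eq:Fbar}. For $F_{\beta_0}$ the stable case is immediate, and it includes the Erd\H os--R\'enyi case. So let $\beta_0$ be ferromagnetic, and let some $H_i$ with $p=p_i\ge2$ have a positive coefficient.

By the arithmetic-geometric mean inequality, $t(H_l,W)\le\int W^{p_l}$ for every $l$. For $H_i$ we use the same inequality in the form
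\[
w_1\cdots w_p\le\frac1p\Big(2(w_1w_2)^{p/2}+\sum_{l\ge3}w_l^p\Big)=\frac1p\sum_lw_l^p-\frac1p\big(w_1^{p/2}-w_2^{p/2}\big)^2 .
\]
Put $V:=W^{p/2}$, and give the vertices of $H_i$ independent uniform labels. The values of $V$ on two distinct edges have covariance at most $\frac12\Var(V)$, by the Hoeffding decomposition of the symmetric function $V$. Hence
\[
F_{\beta_0}(W)\le\int g_{\beta_0}(W)-c\Var(V)\le f_0-c\Var(V),
\]
which identifies the maximizers.

Let $a:=(\int V)^{2/p}\ge\int W$. Since $|w^{p/2}-a^{p/2}|\ge a^{p/2-1}|w-a|$, we get $\Var(V)\ge(\int W)^{p-2}\Var(W)$. This proves \eqref{eq:pin} when $\int W\ge u_j/2$. Otherwise $(\int W-u_j)^2\ge u_j^2/4$, and \eqref{eq:pin} is trivial.
\end{proof}

We now smooth the edge density by an independent Gaussian, a device used for the Curie--Weiss model in \cite{EN}. For $(\beta,s)$ near $(\beta_0,u_j)$, let $u=u(\beta,s)$ be the solution near $u_j$ of $g_\beta'(u)=2(u-s)$. Put $\Phi(\beta,s):=g_\beta(u)-(u-s)^2$. Then
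\begin{equation}\label{eq:Phi}
\pa_s\Phi=2(u-s)=g_\beta'(u),\qquad\pa_s^2\Phi=\frac{2g_\beta''(u)}{2-g_\beta''(u)} .
\end{equation}
So a critical point of $\Phi(\beta,\cdot)$ is a critical point of $g_\beta$, with the same critical value, and it is simple for one function exactly when it is simple for the other. Along the real axis, $\Phi(\beta_0,\cdot)$ has a strict local maximum $f_0$ at $u_j$. Besides $Z_n$ and $\bar Z_n$, we consider
\[
Y_n(\beta):=\int_0^1\ee^{n^2g_\beta(u)}\,du .
\]

\begin{proposition}\label{prop:int}
Let $\beta_0$ be ferromagnetic or stable, and let $\mathcal Z_n$ be one of $Z_n,\bar Z_n,Y_n$. On fixed complex neighborhoods of the points $(\beta_0,u_j)$ there are holomorphic functions $\Phi_n=\Phi+O(1/n)$, real at real points, with the following property. For any sufficiently small intervals $J_j$ containing $u_j$ in their interiors, there is $\tau>0$ such that, uniformly on a complex neighborhood of $\beta_0$,
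\begin{equation}\label{eq:int}
\mathcal Z_n(\beta)=\frac n{\sqrt\pi}\sum_j\int_{J_j}\ee^{n^2\Phi_n(\beta,s)}\,ds+O\big(\ee^{n^2(f_0-\tau)}\big).
\end{equation}
\end{proposition}

\begin{proof}
We have
\[
Z_n(\beta)=\frac n{\sqrt\pi}\int_\R Z_n(\beta,s)\,ds,\qquad Z_n(\beta,s):=\sum_x\ee^{\cH_\beta(x)-n^2(t(H_1,x)-s)^2}.
\]
Up to the factor $\ee^{-n^2s^2}$, the integrand is the partition function of an exponential random graph. Its parameters are $(\beta_1+2s,\beta_2,\dots,\beta_k,-1)$, and its last subgraph consists of two disjoint edges. By \eqref{eq:pin}, this model is stable at $(\beta_0,u_j)$. Thm.~\ref{thm:core} gives $Z_n(\beta,s)=\ee^{n^2\Phi_n(\beta,s)}$ with $\Phi_n=\Phi+O(1/n)$.

Let $\eta$ be an independent centered Gaussian of variance $1/(2n^2)$. The part of the integral outside $\bigcup_jJ_j$ contributes at most
\[
\ee^{Cn^2|\beta-\beta_0|}\,Z_n(\beta_0)\,\PP_{\beta_0}\Big(t(H_1,x)+\eta\notin\bigcup_jJ_j\Big).
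\]
By Thm.~\ref{thm:CD} and Lem.~\ref{lem:pin}, the probability is at most $\ee^{-cn^2}$. This proves \eqref{eq:int} for $Z_n$, and the same proof applies to $\bar Z_n$.

For $Y_n$ the integrand is $\int_0^1\ee^{n^2(g_\beta(u)-(u-s)^2)}du$. At $(\beta_0,u_j)$ its exponent has a unique maximum on $[0,1]$, which is nondegenerate. The ordinary saddle point method gives $\Phi_n=\Phi+O(n^{-2}\ln n)$ nearby. The remainder is bounded as before, because the probability density proportional to $\ee^{n^2g_{\beta_0}}$ concentrates near the $u_j$ at speed $n^2$.
\end{proof}

\subsection{Zeros near the critical curve}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
At a degenerate maximum of $g_{\alpha,h}$, the equation $2\alpha u^2(1-u)=1$ has a double root, which forces $\alpha=\alpha_c$. So $u_1$ and $u_2$ are nondegenerate maxima of $g_{\alpha_0,h_0}$, and also of $\Phi(\beta_0,\cdot)$ by \eqref{eq:Phi}. For $\beta$ near $\beta_0$, the function $\Phi_n(\beta,\cdot)$ has a simple critical point $s_{j,n}$ near $u_j$. Moving the contour through it, the $j$-th term of \eqref{eq:int} becomes
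\[
\big(-\tfrac12\pa_s^2\Phi_n(\beta,s_{j,n})\big)^{-1/2}\,\ee^{n^2\Phi_n(\beta,s_{j,n})}(1+o(1)),
\]
uniformly on a small ball. We absorb the exponentially smaller remainder in the first term. Then
\[
Z_n=\ee^{n^2f_{1,n}(z)}+\ee^{n^2f_{2,n}(z)},\qquad f_{j,n}(z)=g_{\alpha,h}(u_j(z))+O(1/n),
\]
where the $f_{j,n}$ are holomorphic and real for real $z$.

Put $d_n:=f_{2,n}-f_{1,n}=d+O(1/n)$. The zeros of $Z_n$ are the solutions of $d_n(z)=(2l+1)\pi\ii/n^2$ with $l\in\mathbb Z$. We have $d(z_0)=0$, and $d'(z_0)>0$ has the stated value because the $u_j(z)$ are critical points. Hence $d_n$ is univalent on a fixed disc about $z_0$. Its inverse is defined on a fixed disc about $0$, where it equals $d^{-1}+O(1/n)$. This gives the list of zeros and their simplicity. The inverse is real on the real axis, so Cauchy's estimates give
\[
\im d_n^{-1}(\ii t)=t\big(1/d'(z_0)+O(n^{-1})\big)+O(|t|^3),
\]
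which is the last assertion.
\end{proof}

\subsection{The complex free energy}

At a degenerate maximum several saddles compete. The following form of the saddle point method selects the relevant one. We call $\re\Phi$ the \emph{height}.

\begin{lemma}\label{lem:saddle}
Let $\Phi$ be holomorphic near $(\beta_0,s_0)$, with $s_0\in\R$. Suppose that $\Phi(\beta_0,\cdot)$ is real on the real axis and has there a strict local maximum $f_0$ at $s_0$. Then $s_0$ has arbitrarily small closed neighborhoods $\mathcal D$, with $\mathcal D\cap\R=[a,b]$, for which the following holds.

Let $\varphi_{\mathcal D}(\beta)$ be the infimum, over paths from $a$ to $b$ in $\mathcal D$, of the maximal height. It is continuous, and $\varphi_{\mathcal D}(\beta_0)=f_0$. Let $\beta$ be close enough to $\beta_0$, and suppose that the critical points of $\Phi(\beta,\cdot)$ in $\mathcal D$ are simple and have distinct heights. Then $\varphi_{\mathcal D}(\beta)$ is one of these heights, and
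\[
n^{-2}\ln\Big|\int_a^b\ee^{n^2\Phi_n(s)}ds\Big|\to\varphi_{\mathcal D}(\beta)
\]
for any holomorphic $\Phi_n$ converging to $\Phi(\beta,\cdot)$ uniformly near $\mathcal D$.
\end{lemma}

\begin{proof}
In a local coordinate $w$, real on the real axis, $\Phi(\beta_0,\cdot)=f_0-w^{2p}$. Take $\mathcal D=\{|w|\le\rho\}$. The points $a$ and $b$ lie in different components of $\{\re w^{2p}>0\}$, so $\varphi_{\mathcal D}(\beta_0)=f_0$. Continuity is clear. For $\beta$ near $\beta_0$, the level $\lambda:=\varphi_{\mathcal D}(\beta)$ exceeds the heights of $a$ and $b$. Also, the height has nonzero tangential derivative at each point of $\pa\mathcal D$ where it equals $\lambda$.

The compact set $\mathcal K:=\mathcal D\cap\{\re\Phi\le\lambda\}$ connects $a$ to $b$, since a decreasing intersection of continua is connected. The set $\mathcal U:=\mathcal D\cap\{\re\Phi<\lambda\}$ does not. Near each of its points, $\mathcal K$ is the closure of one connected piece of $\mathcal U$, except at a critical point of height $\lambda$, where there are two pieces. So the closures of the components of $\mathcal U$ form a finite cover of $\mathcal K$, and two of them can meet only at such a critical point. There is at most one such point $s_*$. It must therefore exist, and its two descending sectors lie in the components of $a$ and of $b$.

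We obtain a path from $a$ to $b$ that crosses $s_*$ in the direction of steepest descent and otherwise stays in $\mathcal U$. The function $\Phi_n$ has a simple critical point $s_n\to s_*$. Translate the part of the path near $s_*$ by $s_n-s_*$. Laplace's method shows that the modulus of the integral is asymptotic to $cn^{-1}\ee^{n^2\re\Phi_n(s_n)}$ with $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phi}]
Let $\mathcal O$ be a small compact complex neighborhood of $\{u_1,u_2,\dots\}$, on which each map $u\mapsto u^{p_i}$ is injective. Call $\beta$ \emph{generic} if the critical points of $g_\beta$ in $\mathcal O$ are simple and have distinct values of $\re g_\beta$.

Consider a slice on which only $\beta_i$ varies. The equation $g_\beta'(u)=0$ expresses $\beta_i$ as a nonconstant holomorphic function of $u$. So multiple critical points in $\mathcal O$ occur for finitely many values of $\beta_i$. For two distinct local branches $u,u'$ of simple critical points,
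\[
\pa_{\beta_i}\big(g_\beta(u)-g_\beta(u')\big)=u^{p_i}-u'^{\,p_i}\ne0,
\]
so their heights agree only on a null set. Thus almost every point of each slice is generic. By Fubini's theorem, so is almost every point of the ball.

Let $\beta$ be generic and close to $\beta_0$. Apply Lem.~\ref{lem:saddle} to each term of \eqref{eq:int}, with the same domains $\mathcal D_j\subset\mathcal O$ for $Z_n$, $\bar Z_n$ and $Y_n$. By \eqref{eq:Phi}, the numbers $\varphi_{\mathcal D_j}(\beta)$ are distinct. They also exceed $f_0-\tau$, so one term dominates. Therefore
\[
\lim n^{-2}\ln|Z_n(\beta)|=\lim n^{-2}\ln|\bar Z_n(\beta)|=\lim n^{-2}\ln|Y_n(\beta)| .
\]
We identify the last limit. By Cauchy's theorem, for every $\beta$,
\begin{equation}\label{eq:cauchy}
\limsup n^{-2}\ln|Y_n(\beta)|\le\varphi(\beta).
\end{equation}
On the other hand, Lem.~\ref{lem:saddle} applies directly to $Y_n$, with $g_\beta$ in place of $\Phi$. So the limit is the largest of the local minimax values of $\re g_\beta$ near the $u_j$. Join nearly optimal local paths by the remaining real segments of $[0,1]$, on which the height is lower. This shows that the limit is at least $\varphi(\beta)$.

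We have proved convergence almost everywhere, in the ball and on each slice. The rest is standard potential theory (compare \cite[Sec.~3]{So}). The functions $n^{-2}\ln|Z_n|$ and $n^{-2}\ln|\bar Z_n|$ are plurisubharmonic and locally uniformly bounded above. Such a sequence either tends to $-\infty$ or has a subsequence converging in $L^1_{\rm loc}$ \cite[Thm.~4.1.9]{Ho}. Applying this to every subsequence gives convergence in $L^1_{\rm loc}$. On a slice, the counting measure of the zeros is $\frac1{2\pi}\Delta\ln|Z_n|$, and vague convergence follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ETphi}]
Points with $\alpha\ge0$ are ferromagnetic. Points with $-2<\alpha<0$ are stable by Thm.~\ref{thm:converse}. Let $\Omega$ be the union of the balls given by Thm.~\ref{thm:phi}.
\end{proof}

\subsection{Zeros near the critical point}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
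Write $g_z$ for $g_{\alpha,h}$ on the slice, and take $z=z_0+r\theta$. By \eqref{eq:quartic}, as $r\downarrow0$,
\[
P_r(y):=r^{-4/3}\big(g_z(\tfrac23+r^{1/3}y)-g_z(\tfrac23)\big)\longrightarrow P(y):=\frac{\sigma\theta}2y-\frac{81}{64}y^4
\]
locally uniformly. For all real $y$ with $\frac23+r^{1/3}y\in[0,1]$, we have $\re P_r(y)\le C|\theta||y|-cy^4$. Define
\[
\varphi_r(\theta):=r^{-4/3}\big(\varphi(z)-\re g_z(\tfrac23)\big).
\]
The real path in \eqref{eq:phi} shows that these functions are locally uniformly bounded above. Since $g_z(\frac23)$ is affine in $z$, they are subharmonic on any fixed disc for small $r$.

Let $\re\theta>0$. The critical point $y_0=(8\sigma\theta/81)^{1/3}=a+\ii b$ of $P$ satisfies $a^2>3b^2$. For real $t$,
\[
\re\big(P(y_0+t)-P(y_0)\big)=-\frac{81}{64}t^2\big((t+2a)^2+2a^2-6b^2\big).
\]
Fix a large $L$. Consider the path that follows the real axis for $|\re y|\ge L$, follows the horizontal line through the critical point of $P_r$ near $y_0$ for $|\re y|\le L$, and joins these parts vertically. For small $r$, the height on this path has a unique, nondegenerate maximum at that critical point. The path bounds $\varphi(z)$ from above by the corresponding value of $\re g_z$. Laplace's method along it, together with \eqref{eq:cauchy}, gives the matching lower bound. Hence
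\[
\varphi_r(\theta)\longrightarrow\varphi_0(\theta):=\re P(y_0)=\frac{\sigma^{4/3}}{4\cdot3^{1/3}}\re\theta^{4/3}.
\]
For $\re\theta<0$ the same argument gives the limit $\varphi_0(\theta):=\varphi_0(-\theta)$.

As before, the convergence holds in $L^1_{\rm loc}$. The jump of the normal derivative shows that $\frac1{2\pi}\Delta\varphi_0$ is carried by the imaginary axis, with density $\sigma^{4/3}3^{-5/6}|\theta|^{1/3}/(2\pi)$. This measure does not charge the unit circle, and it gives the unit disc mass $3^{1/6}\sigma^{4/3}/(4\pi)$. The mass of the unit disc under $\frac1{2\pi}\Delta\varphi_r$ is $r^{-4/3}\nu\{|z-z_0|<r\}$, which concludes the proof.
\end{proof}

\section{Open problems}\label{sec:open}

Our results concern a complex neighborhood of the real parameters. We do not know whether, for $\alpha\ge0$, the formula \eqref{eq:phi} describes the Lee--Yang zeros of the edge-triangle model in the whole $h$-plane.

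We also make no claim outside the replica symmetric region. When the optimal graphon has several blocks, the partition function contains a sum over integer block sizes that resembles the one in Rem.~\ref{rem:theta}. This suggests that Thm.~\ref{thm:converse} does not extend to such phases in general, and it would be interesting to find the limiting distribution of their zeros.

\end{document}
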